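# ON STABILITY UNDER PERTURBATIONS OF LONG-RUN AVERAGE OPTIMAL VALUES FOR ALMOST EVERY SMOOTH CONTROL SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a $C^2$ cost and a regular compact state constraint. We prove that, at almost every smooth control system, the long-run average optimal value is Lipschitz stable under uniformly small perturbations of the dynamics and is Gateaux differentiable. No controllability or hyperbolicity is assumed. The result covers control-affine systems whose control set is a polytope, a single input being enough. With relaxed controls, it covers general systems whose compact control set has at least two points. Without control, the statement fails in dimensions seven and higher. For almost every control-affine system of the above kind, we also show that linear programming approximations with polynomial test functions of degree $d$ converge at the rate $O(\log d/d)$.

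*2020 Mathematics Subject Classification.* 49K40, 93C73, 90C34, 37C20.

*Key words and phrases.* Long-run average, stability under perturbations, prevalence, singular extremals, linear response.

## 1. Introduction

We deal with control systems

$$y'(t)=F(u(t),y(t)),\tag{1.1}$$

in which the control takes values in a compact metric space $U$. By a *system* we mean a continuous map $F:U\times\mathbf R^m\to\mathbf R^m$ that is locally Lipschitz in $y$, uniformly in $u$. A measurable control and a corresponding solution form an *admissible pair* if the solution stays in the nonempty compact set

$$Y=\{y:\ g_1(y)\le0,\dots,g_l(y)\le0\}.\tag{1.2}$$

The set $Y$ is assumed to be *regular*: the $g_j$ are smooth, and some smooth compactly supported vector field $Z$ satisfies $\nabla g_j^TZ<0$ at all points of $Y$ where $g_j=0$. Balls, boxes and smooth compact domains are regular.

For a continuous cost $q$, the optimal value of the long-run average optimal control (LRAOC) problem is

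$$G(F)\stackrel{def}{=}\inf_{(u(\cdot),y(\cdot))}\liminf_{T\to\infty}\frac1T\int_0^Tq(u(t),y(t))\,dt,\tag{1.3}$$

the infimum being over admissible pairs on $[0,\infty)$. We call a system $f$ *stable under perturbations* if there is a constant $L$ such that, for all systems $h$,

$$|G(f+h)-G(f)|\le L\|h\|,\qquad \|h\|\stackrel{def}{=}\max_{U\times Y}|h|.\tag{1.4}$$

Gaitsgory, Mammadov and Manic [11] asked when this estimate holds for $h=\varepsilon f_1$. Using a linear programming representation of (1.3), they proved it when the convex hull of $f(U,y)$ contains a fixed ball about the origin for all $y\in Y$. This excludes every control-affine system with fewer inputs than states. Under a weaker controllability condition, they obtained the estimate for each approximating semi-infinite linear programming (SILP) problem, with a constant that may depend on the approximation.

Related results also rest on structural hypotheses. Lipschitz solutions of the inequality dual to (1.3) exist for locally maximal hyperbolic sets of flows [17]. Finite-horizon costs with unbounded controls are Lipschitz when minimizers of Goh type are absent [1]. Under the inner pair condition, control sets and chain control sets agree, up to closure, for all but countably many sizes of the control range [8].

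Some systems are certainly unstable. For $f=y^2+1+u$, $U=Y=[-1,1]$ and $q=y$, one has $G(f-\varepsilon)=-\sqrt\varepsilon$ for small $\varepsilon\ge0$.

We show that such systems are exceptional as soon as there is any control at all. For a fixed $C^2$ cost, (1.4) holds at almost every smooth $f$, and $G$ has a linear response there (Theorem 2.2). We prove this for control-affine systems with a polytope of controls and, with relaxed controls, for general systems with at least two control values. It is false when there is only one control value (Theorem 4.1).

The proof rests on a monotonicity property. Near almost every system $f=X_0+\sum u_iX_i$, the value is nonincreasing, up to a linear term, along an open cone of directions around

$$V=-[X_1,[X_1,f]]+K\sum_iu_iX_i-\Lambda[Z,f],\tag{1.5}$$

where $K$ and $\Lambda$ are large constants. The second term enlarges the control range, as in [8], and the third enlarges the state constraint. These two terms do not deal with the singular arcs of single-input systems. Along such an arc, fast oscillations of the control push the state in one direction only, namely $[X_1,[X_1,f]]$. The first term adds a drift in the opposite direction, so that varying the strength of the oscillations produces displacements of both signs. Lebesgue's theorem on monotone functions then gives (1.4) almost everywhere.

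Several ingredients are adapted from earlier work. The second variation is the one behind the generalized Legendre–Clebsch condition [2]. Our genericity statement is in the spirit of [4, 7], but must also cover stationary extremals and the state constraint, so we prove it in full. Almost everywhere differentiability of cone-monotone functions is classical (see [5]).

Section 2 contains the main theorem and derives it from two propositions. Section 3 applies it to the SILP problems, and Section 4 treats systems without control. The two propositions are proved in Section 5.

We close the introduction with some conventions. "Smooth" means $C^\infty$, and $[X,X']=DX'\,X-DX\,X'$, with $u$ treated as a parameter. The closed $\varepsilon$-neighbourhood of $Y$ is denoted by $Y_\varepsilon$. Every infeasible minimization problem is given the value

$$M\stackrel{def}{=}1+\max_{U\times Y_1}|q|.$$

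Thus $G$ is bounded, and (1.4) includes the assertion that small perturbations do not affect feasibility. Standard facts on the dimension of semialgebraic sets, their fibres and their projections [3] are used without comment.

## 2. Stability under perturbations of almost every system

We consider two settings. In each, $\mathcal F$ is a separable Fréchet space under locally uniform convergence of all derivatives in $y$.

**(A)** $U\subset\mathbf R^k$, $k\ge1$, is a compact convex polytope with nonempty interior, and $q\in C^2(\mathbf R^k\times\mathbf R^m)$. The space $\mathcal F$ consists of the systems

$$f(u,y)=X_0(y)+\sum_{i=1}^ku_iX_i(y)$$

with smooth $X_i$. After a translation, $0\in\operatorname{int}U$.

**(B)** $U$ is any compact metric space, $q$ is continuous, and each $q(u,\cdot)$ is $C^2$. The space is $\mathcal F=C(U,C^\infty(\mathbf R^m,\mathbf R^m))$. Relaxed controls, that is, measurable functions with values in the probability measures on $U$, are allowed in (1.3).

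**Definition 2.1.** A *random system* is an almost surely convergent series

$$f=f^\circ+\sum_{j\ge1}\xi_jE_j,$$

where $f^\circ,E_j\in\mathcal F$, the $E_j$ span a dense subspace, and the $\xi_j$ are independent real random variables having densities. A property holds for *almost every* $f\in\mathcal F$ if it holds with probability one for every random system.

This includes all Gaussian measures on $\mathcal F$ with full support. A Borel property that holds for almost every $f$ is prevalent in the sense of [13].

**Theorem 2.2.** *Assume setting (A), or setting (B) with $U$ having at least two points. Then almost every $f\in\mathcal F$ has the following properties.*

(i) *There is $L<\infty$ such that (1.4) holds for all systems $h$, which need not be smooth or affine in $u$.*

(ii) *There is a linear functional $\ell$ on $\mathcal F$, with $|\ell(h)|\le L\|h\|$, such that*

$$G(f+\varepsilon h)=G(f)+\varepsilon\ell(h)+o(\varepsilon)\qquad\forall h\in\mathcal F.$$

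We prove the theorem at the end of the section, after some preparation. The first tool is a standard transversality statement.

Let $T_yf$ denote the jet of a fixed order at $y$, computed in a fixed smooth chart, of $(X_0,\dots,X_k)$ in setting (A). In setting (B), take instead the jets of $f(u,\cdot)$ for finitely many fixed distinct $u$. Let $\mathcal J$ be the space of these jets.

**Lemma 2.3.** *If $\Sigma\subset\mathbf R^m\times\mathcal J$ is semialgebraic of codimension greater than $m$, then almost every $f$ satisfies $(y,T_yf)\notin\Sigma$ for all $y$ in the chart.*

*Proof.* We may replace $\Sigma$ by its closure and restrict $y$ to a compact set. The exceptional set of $f$ is then closed. For some $n$, the jets of $E_1,\dots,E_n$ span $\mathcal J$ at every point near that compact set. Condition on $\xi_j$, $j>n$. The map $(y,\xi_1,\dots,\xi_n)\mapsto(y,T_yf)$ is a submersion, so the preimage of $\Sigma$ is a finite union of manifolds of dimension less than $n$. Its projection to $\mathbf R^n$ is Lebesgue null. □

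Until the proof of Theorem 2.2 we work in setting (A). Put

$$B(u,y)\stackrel{def}{=}[X_1,[X_1,f(u,\cdot)]](y).$$

This is affine in $u$, so $B\in\mathcal F$. Let $v_1,\dots,v_r$ be the vertices of $U$. Fix a finite union $H$ of affine hyperplanes that contains the affine hull of every set of vertices not affinely spanning $\mathbf R^k$.

A *singular extremal* is an admissible pair on $[0,1]$ together with a nowhere zero absolutely continuous function $p$ such that

$$y'=f(u,y),\qquad p'=-D_yf(u,y)^Tp,\qquad p^TX_i(y)=0,\quad i=1,\dots,k.\tag{2.1}$$

**Definition 2.4.** The system $f$ is *nondegenerate* if every singular extremal satisfies, for almost all $t$,

$$y(t)\notin\partial Y,\qquad u(t)\notin H,\qquad p(t)^TB(u(t),y(t))\ne0.$$

This condition does not exclude singular extremals and says nothing about their long-time behaviour.

**Proposition 2.5.** *Almost every $f\in\mathcal F$ is nondegenerate.*

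For $0<\varepsilon\le1$, an *$\varepsilon$-pair* of a system $F$ consists of a measurable $U$-valued function $u$ and an absolutely continuous function $y$ such that

$$y(t)\in Y_\varepsilon,\qquad |y'(t)-F(u(t),y(t))|\le\varepsilon\quad\text{a.e.}$$

Let $G_\varepsilon(F)$ be the infimum in (1.3) over $\varepsilon$-pairs.

**Proposition 2.6.** *Let $f$ be nondegenerate. There are a neighbourhood $\mathcal O$ of $f$ and a constant $K\ge1$ with the following property.*

*Let $\tilde f\in\mathcal O$ and $0<s\le K^{-2}$, and let $(u,y)$ be an $(s/K)$-pair of $\tilde f$ on $[0,1]$. Let $e:\mathbf R^k\times\mathbf R^m\to\mathbf R^m$ be continuous and Lipschitz in the state on bounded sets, with $|e|\le s/K$. Then there is a pair $(w,z)$ on $[0,1]$ such that*

$$z'=\tilde f(w,z)-sB(w,z)+e(w,z),\qquad z(0)=y(0),\quad z(1)=y(1),\tag{2.2}$$

$$w(t)\in(1+Ks)U,\qquad z(t)\in Y_{Ks},\qquad\Big|\int_0^1\big(q(w,z)-q(u,y)\big)dt\Big|\le Ks.\tag{2.3}$$

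Here $B$ is formed from $f$, not from $\tilde f$. Propositions 2.5 and 2.6 are proved in Section 5. They lead to the monotonicity described in the introduction.

**Proposition 2.7.** *Let $f$ be nondegenerate. There are $V\in\mathcal F$, a neighbourhood $\mathcal O$ of $f$ and positive constants $c,C,s_0$ such that*

$$G(F)\le G_{cs}(\tilde f)+Cs\tag{2.4}$$

*whenever $\tilde f\in\mathcal O$, $0<s<s_0$, and $F$ is a system with $\|F-\tilde f-sV\|\le cs$.*

*Proof.* Take $K$ and $\mathcal O$ from Proposition 2.6. By compactness, there is $\kappa>0$ such that $\nabla g_j^TZ\le-\kappa$ at the points of $Y_\kappa$ where $g_j\ge-\kappa$. Also $g_j\le O(s)$ on $Y_{Ks}$. Hence, for a large fixed $\Lambda$ and all small $s$, the flow map $\varphi_s=\exp(\Lambda sZ)$ sends $Y_{Ks}$ into $Y$. Define $V$ by (1.5) and put $c=1/(4K)$.

Write $F=\tilde f+sV+h$. Only the restriction of $F$ to $U\times Y$ affects $G(F)$. Using the metric projection onto $U$ and a radial truncation, we may therefore assume that $h$ is defined on $\mathbf R^k\times\mathbf R^m$ and that $|h|\le cs$ everywhere. Set

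$$\hat F(w,z)=D\varphi_s(z)^{-1}F\Big(\frac w{1+Ks},\varphi_s(z)\Big).$$

If $\tilde X_i$ are the fields of $\tilde f$, then on $2U\times Y_1$

$$\hat F=\tilde f+s\Big(V-K\sum_iw_i\tilde X_i+\Lambda[Z,\tilde f]\Big)+O(s^2)+\hat h,\qquad|\hat h|\le2cs.$$

For $\tilde f=f$, the expression in parentheses equals $-B$. After shrinking $\mathcal O$ and taking $s_0$ small, the function $e=\hat F-\tilde f+sB$ thus satisfies $|e|\le s/K$ on $2U\times Y_1$. Truncate it radially so that this bound holds everywhere.

Given a $cs$-pair of $\tilde f$ on $[0,\infty)$, apply Proposition 2.6 on each interval $[j,j+1]$. The end points match, so the pieces join into a solution $(w,z)$ of $z'=\hat F(w,z)$. The pair $(w/(1+Ks),\varphi_s(z))$ is admissible for $F$. On each unit interval, its cost differs from that of the given pair by at most $Cs$. This proves (2.4). If there is no $cs$-pair, (2.4) holds because $G\le M$. □

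*Proof of Theorem 2.2.* Say that $f$ has *property (M)* if there are $V\in\mathcal F$, a neighbourhood $\mathcal O$ of $f$ and positive $c,C,s_0$ such that

$$\|F-\tilde f\|\le cs,\quad\|F'-\tilde f-sV\|\le cs\quad\Longrightarrow\quad G(F')\le G(F)+Cs\tag{2.5}$$

for all $\tilde f\in\mathcal O$, $0<s<s_0$ and all systems $F,F'$.

**1.** *Almost every $f$ has property (M).* In setting (A) this follows from Propositions 2.5 and 2.7, because $\|F-\tilde f\|\le cs$ implies $G_{cs}(\tilde f)\le G(F)$.

In setting (B) with $U$ finite, relaxed controls take values in a simplex of dimension at least one. Systems and the cost extend affinely to this simplex, so this case reduces to (A).

Let $U$ be infinite, and fix distinct $u_0,\dots,u_{2m}\in U$. The $m\times2m$ matrices of rank less than $m$ have codimension $m+1$. By Lemma 2.3, for almost every $f$ the vectors $f(u_i,y)-f(u_0,y)$ span $\mathbf R^m$ at every $y\in Y$. Let $\bar f(y)$ be the mean of the vectors $f(u_i,y)$. Their convex hull contains a ball of a fixed radius $2\rho$ about $\bar f(y)$.

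Put $V=f-\bar f$, and for $F,F'$ as in (2.5) write $F=(1-s)F'+sa$. If $\mathcal O$, $c$ and $s_0$ are small, then $\|F'-f\|\le\rho$ and $\|a-\bar f\|\le\rho$. Hence $a(u,y)$ lies in the convex hull of the vectors $F'(u_i,y)$. By measurable selection, an admissible trajectory of $F$ with relaxed control $\mu_t$ is also a trajectory of $F'$ with a control $(1-s)\mu_t+s\nu_t$. The running cost changes by at most $2Ms$, which gives (2.5).

**2.** *Proof of (i).* Let $L(f)\in[0,\infty]$ be the least constant in (1.4). If $f^n\to f$ and $L(f^n)\le\lambda$, then

$$|G(f+h)-G(f)|\le\lambda\big(\|f+h-f^n\|+\|f-f^n\|\big)\to\lambda\|h\|.$$

So the sets $\{L\le\lambda\}$ are closed, and $\mathcal S=\{L<\infty\}$ is Borel. The function $G$ is continuous at each point of $\mathcal S$.

Fix a random system, and let $\mathcal E$ be the set of rational linear combinations of the $E_j$. In (2.5) we may take $\mathcal O$ open and convex. After halving $c$, we may also take $V\in\mathcal E\setminus\{0\}$. Two applications of (2.5) give

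$$G(\tilde f+sV)-Cs\le G(\tilde f+h)\le G(\tilde f-sV)+Cs\qquad\text{if }\|h\|\le cs,\tag{2.6}$$

provided that $0<s<s_0$ and that $\tilde f$ and $\tilde f-sV$ lie in $\mathcal O$.

Consider a line $t\mapsto f_t=f_*+tV$. On its intersection with $\mathcal O$, the function $G(f_t)-Ct$ is nonincreasing, so it has a finite derivative at almost every $t$. At such a $t$, (2.6) with $\tilde f=f_t$ and $s=\|h\|/c$ gives (1.4) for small $\|h\|$. Since $G$ is bounded, $f_t\in\mathcal S$.

Thus the Borel set $\mathcal O\setminus\mathcal S$ meets every line parallel to $V$ in a null set. Choose $n$ such that $V$ is a combination of $E_1,\dots,E_n$, and condition on $\xi_j$, $j>n$. By Fubini's theorem, $\mathcal O\setminus\mathcal S$ has probability zero. Countably many sets $\mathcal O$ cover all systems with property (M), and (i) follows.

**3.** *Proof of (ii).* Let $\mathcal D$ be the set of $f$ such that $f+\mathcal E\subset\mathcal S$ and the limits

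$$\ell(E)=\lim_{j\to\infty}j\big(G(f+E/j)-G(f)\big),\qquad E\in\mathcal E,$$

exist and are additive in $E$. This set is Borel, since $G$ is continuous on $\mathcal S$.

By (i), $f+\mathcal E\subset\mathcal S$ almost surely. Stepanov's theorem [9, 3.1.9] states that a function on $\mathbf R^n$ is differentiable at almost every point at which it is pointwise Lipschitz. Apply it, for every $n$, to $G$ as a function of $\xi_1,\dots,\xi_n$ with the other coefficients fixed. It follows that $\mathcal D$ has probability one.

Let $f\in\mathcal D$ have property (M), with $V\in\mathcal E$. Since $|\ell(E)|\le L(f)\|E\|$, the map $\ell$ extends to a linear functional on $\mathcal F$ with the same bound. Given $h\in\mathcal F$ and a rational $\lambda>0$, choose $E\in\mathcal E$ with $\|h-E\|<c\lambda$. For small $\varepsilon>0$ and $j=\lfloor1/\varepsilon\rfloor$, we have $\|\varepsilon h-E/j\|\le c\lambda/j$. By (2.6),

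$$G\Big(f+\frac{E+\lambda V}j\Big)-\frac{C\lambda}j\le G(f+\varepsilon h)\le G\Big(f+\frac{E-\lambda V}j\Big)+\frac{C\lambda}j.$$

So every limit point of $(G(f+\varepsilon h)-G(f))/\varepsilon$ as $\varepsilon\downarrow0$ lies within $\lambda(C+|\ell(V)|+cL(f))$ of $\ell(h)$. Let $\lambda\to0$, and replace $h$ by $-h$ to treat negative $\varepsilon$. □

**Remark 2.8.** Theorem 2.2 also holds if an initial state $y(0)=y_0\in\operatorname{int}Y$ is prescribed in (1.3). Indeed, $Z$ can be made to vanish near $y_0$, and then all the constructions above preserve the initial state. In either version, the exceptional set may depend on $q$, and we do not claim that it is nowhere dense.

## 3. Stability and convergence rate of the SILP problems

In this section we assume setting (A). For a system $F$, consider the SILP problem

$$G^d(F)\stackrel{def}{=}\min_\gamma\int_{U\times Y}q\,d\gamma,\tag{3.1}$$

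where $\gamma$ ranges over the probability measures on $U\times Y$ such that $\int\nabla\phi^TF\,d\gamma=0$ for all polynomials $\phi(y)$ of degree at most $d$.

These are the approximations of [11, 12], where convergence is established without a rate. For rates in discounted problems, see [14]. In [11], stability of the LRAOC problem is deduced from that of (3.1). We argue in the opposite direction.

**Theorem 3.1.** *For almost every $f\in\mathcal F$ and every system $f_1$, there is a constant $C$ such that*

$$|G^d(f+\varepsilon f_1)-G(f)|\le C\Big(\varepsilon+\frac{\log d}d\Big)\qquad\forall\varepsilon\in[0,1],\ d\ge2.$$

The link with Section 2 is the following lemma, which holds for every system.

**Lemma 3.2.** *For every system $F$ there are $C$ and $d_0$ such that*

$$G_{C\log d/d}(F)-C\frac{\log d}d\le G^d(F)\le G(F)\qquad\forall d\ge d_0.$$

*The constants depend on $F$ only through bounds for $|F|$ and for its Lipschitz constant $L_F$ in $y$ on $U\times Y_1$.*

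*Proof.* Weak* limits of the occupational measures of an admissible pair are feasible in (3.1). This gives the second inequality. For the first, put

$$n=\lfloor d/4\rfloor,\qquad\delta=A\frac{\log n}n,\qquad\epsilon=3(1+L_F)\delta,\qquad\bar G=G_{2\epsilon}(F),$$

where the constant $A$ will be chosen below.

**1.** *Every $\epsilon$-pair on an interval $[0,T]$ satisfies*

$$\int_0^T(q-\bar G)\,dt\ge-C\delta^{-m}.\tag{3.2}$$

Divide $Y_\epsilon$ into $O(\delta^{-m})$ cells of diameter at most $\delta$. Suppose that $y(i)$ and $y(j)$ lie in one cell, where $i<j$ are integers. Adding $(t-j+1)(y(i)-y(j))$ to $y(t)$ on $[j-1,j]$ closes this arc into a periodic $2\epsilon$-pair. Hence $\int_i^j(q-\bar G)\,dt\ge-C$.

Starting at time $0$, pass to the last integer time at which the current cell is visited, advance by one unit, and repeat. Each cell is used at most once. This proves (3.2).

**2.** For $x\in Y_\epsilon$, let $W(x)$ be the infimum of the integral in (3.2) over all $T\ge0$ and all $\epsilon$-pairs starting at $x$. Put $W=0$ elsewhere. Then $|W|\le C\delta^{-m}$.

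Let $(u,y)\in U\times Y$ and $|z|<2\delta$. As long as $t\|F\|\le\delta$, the line $y+z+tF(u,y)$ with the constant control $u$ is an $\epsilon$-pair. Therefore

$$W(y+z)\le W\big(y+z+tF(u,y)\big)+t\big(q(u,y)-\bar G+C\delta\big).\tag{3.3}$$

These properties pass to the lower semicontinuous envelope of $W$, so we may assume that $W$ is Borel.

**3.** Let $R$ be the diameter of $Y_1$ and $T_n$ the Chebyshev polynomial. Consider the standard needle polynomial

$$\rho(z)=T_n\Big(1+\frac{\delta^2/4-|z|^2}{R^2}\Big)^2,$$

whose degree is at most $d$. For $\delta/2\le|z|\le R$ we have $\rho\le1$ and $|\nabla\rho|\le Cn^2$. For $|z|\le\delta/4$ we have $\rho\ge\frac14e^{cn\delta}$, with $c>0$ depending only on $R$.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|z|\le\delta/2$, vanishes for $|z|\ge\delta$, and satisfies $|\nabla\chi|\le C/\delta$. With $I=\int\chi\rho$, define

$$\phi(y)=\frac1I\int W(x)\rho(x-y)\,dx,\qquad\phi_1(y)=\frac1I\int W(x)(\chi\rho)(x-y)\,dx.$$

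Integrating (3.3) against $\chi\rho/I$ and letting $t\downarrow0$ gives $q+\nabla\phi_1^TF\ge\bar G-C\delta$ on $U\times Y$. Moreover, on $Y$,

$$|\nabla(\phi-\phi_1)|\le C\delta^{-2m}n^2e^{-cn\delta}\le Cn^{2m+2-cA}\le\delta$$

if $A$ and $d$ are large. So the polynomial $\phi$ satisfies $q+\nabla\phi^TF\ge\bar G-C\delta$, with a larger $C$. Integration against a feasible measure gives $G^d(F)\ge\bar G-C\delta$. If there is no feasible measure, this inequality is trivial. □

*Proof of Theorem 3.1.* Almost every $f$ is nondegenerate and stable. For such $f$ and small $s$, Proposition 2.7 gives

$$G_{cs}(f)\ge G(f+sV)-Cs\ge G(f)-(L\|V\|+C)s.$$

Every $\epsilon$-pair of $f+\varepsilon f_1$ is an $(\epsilon+C\varepsilon)$-pair of $f$. Together with Lemma 3.2, this gives the required lower bound when $\varepsilon+\log d/d$ is small. The upper bound follows from

$$G^d(f+\varepsilon f_1)\le G(f+\varepsilon f_1)\le G(f)+L\varepsilon\|f_1\|.$$

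Since all values are bounded, the remaining $\varepsilon$ and $d$ are covered by enlarging $C$. □

## 4. Systems without control

The requirement of two control values in Theorem 2.2 cannot be dropped.

**Theorem 4.1.** *Let $U$ be a single point, let $r\ge2$ be an integer, and let $m\ge2r+3$. There are a regular set $Y\subset\mathbf R^m$, a cost $q\in C^r$ and a random system that, with positive probability, is not stable under perturbations.*

The proof approximates a quasi-periodic flow by resonant ones. This device is also used in [16] to bound the displacement of Mather measures from below.

*Proof.* **1.** Put $n=m-1$. Let $Y$ be a smoothly embedded copy of $\mathbf T^n\times[-1,1]$ in $\mathbf R^m$, with coordinates $(x,z)$.

We use the following consequence of the persistence of normally hyperbolic tori [10] and the dissipative KAM theorem [6]. Let $h_0$ be a sufficiently $C^\infty$-small vector field. Then, for $\lambda$ in a subset of $[1,2]^n$ of positive measure, the field

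$$f=\lambda\cdot\partial_x-z\partial_z+h_0$$

leaves $Y$ forward invariant, and its maximal invariant set in $Y$ is a graph over $\mathbf T^n$. This graph is the image of a $C^m$ embedding $\iota$ that conjugates a linear flow with a rationally independent frequency vector $\omega$ to the flow of $f$. Call such a field quasi-periodic. By unique ergodicity, it satisfies $G(f)=\int_{\mathbf T^n}q\circ\iota$.

Take a random system in which, on $Y$, $f^\circ=-z\partial_z$ and $E_j=\partial_{x_j}$ for $j\le n$. Let $\xi_1,\dots,\xi_n$ be uniform on $[1,2]$. Let the other $\xi_j$ be uniform on intervals so short that the rest of the series always converges to a permitted $h_0$.

**2.** Let $f$ be quasi-periodic. By Dirichlet's theorem, infinitely many $\nu\in\mathbf Z^n$ satisfy $|\nu\cdot\omega|\le C|\nu|^{1-n}$. For such $\nu$, put

$$\omega'=\omega-(\nu\cdot\omega)\nu/|\nu|^2.$$

There is a system $h$ with $h\circ\iota=D\iota\,(\omega'-\omega)$ and $\|h\|\le C|\nu|^{-n}$.

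Let $\bar q(x)$ be the time average of $q\circ\iota$ along the linear flow with frequency $\omega'$. Then $\bar q\ge G(f+h)$ and $\int\bar q=G(f)$. The function $\cos(2\pi\nu\cdot x)$ is invariant under this flow, so

$$a_\nu(q)\stackrel{def}{=}\int q(\iota(x))\cos(2\pi\nu\cdot x)\,dx=\int\big(\bar q(x)-G(f+h)\big)\cos(2\pi\nu\cdot x)\,dx.$$

Hence $|a_\nu(q)|\le G(f)-G(f+h)$. Stability of $f$ would therefore imply

$$a_\nu(q)=O(|\nu|^{-n})\tag{4.1}$$

along the chosen sequence of $\nu$.

**3.** Choose $\sigma$ with $r+m/2<\sigma<n$, and place $Y$ inside a large cube. Let $q$ be the series with independent standard Gaussian coefficients in the trigonometric orthonormal basis of the periodic Sobolev space $H^\sigma$ on this cube. Almost surely $q\in C^r$.

The variable $a_\nu(q)$ is centred Gaussian, and its standard deviation is the norm of $a_\nu$ as a functional on $H^\sigma$. Let $P$ be a $C^m$ left inverse of $\iota$ defined near the invariant torus, and let $\chi$ be a cutoff equal to one on the torus. The function $\chi(y)\cos(2\pi\nu\cdot P(y))$ has $H^\sigma$ norm $O(|\nu|^\sigma)$, and $a_\nu$ takes the value $1/2$ on it. So the standard deviation is at least $c|\nu|^{-\sigma}$. Since $\sigma<n$, (4.1) has probability zero.

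Thus each quasi-periodic $f$ is unstable for almost all $q$. As in the proof of Theorem 2.2, the set of stable pairs $(f,q)$ is Borel, because $G$ is 1-Lipschitz in $q$ for the uniform norm. Fubini's theorem gives a cost $q$ with the required property. □

## 5. Proofs of Propositions 2.5 and 2.6

*Proof of Proposition 2.5.* Suppose that $f$ is degenerate. Then, along some singular extremal, an equation $\Theta=0$ holds on a set of times of positive measure. Here $\Theta$ belongs to a fixed finite list of functions of three types:

(a) $\Theta=y_1$, in one of finitely many charts whose first coordinate is some $g_j$;

(b) $\Theta$ is a nonconstant affine function of $u$;

(c) $\Theta=p^TB(u,y)$.

For type (a), we restrict the extremal to a time interval on which it stays in the chart. Equations (2.1) keep their form there.

By Lemma 2.3, it suffices to find a point $y_0$ such that $(y_0,T_{y_0}f)$ belongs to one of finitely many fixed semialgebraic sets of codimension greater than $m$. We use jets of order $N+1$, where $N$ is large and depends only on $m$ and $k$.

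**1.** *Passage to a formal extremal.* The control is only measurable, so we first replace the extremal by formal power series. The tool is the Taylor homomorphism of differential algebra (cf. [15]).

Let $\mathbf k$ be the countable field generated by the coefficients of $\Theta$. Let $\mathcal A$ be the ring of polynomials over $\mathbf k$ in symbols for the components of $y$, $p$ and all derivatives $\partial^\alpha X_j$. For $i=0,\dots,k$, define $\mathbf k$-linear derivations of $\mathcal A$ by

$$D_iy=X_i,\qquad D_ip=-(DX_i)^Tp,\qquad D_i\partial^\alpha X_j=\sum_a(X_i)_a\,\partial_a\partial^\alpha X_j.$$

Along the extremal, each $P\in\mathcal A$ becomes a Lipschitz function $P(t)$ with $P'=D_0P+\sum u_iD_iP$ almost everywhere. This derivative vanishes almost everywhere on the zero set of $P$. Since $\mathcal A$ is countable, there is a time $t_0$ at which $v=u(t_0)$ solves

$$\Theta(v,y(t_0),p(t_0))=0,\qquad(D_0P)(t_0)+\sum_{i=1}^kv_i(D_iP)(t_0)=0\quad\text{whenever }P(t_0)=0.\tag{5.1}$$

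Let $\mathbf K\subset\mathbf R$ be the field generated by the numbers $P(t_0)$. Equations (5.1) are affine in $v$, with coefficients in $\mathbf K$. Since they have a real solution, they have a solution $v\in\mathbf K^k$. It need not belong to $U$.

By (5.1), the rule

$$\mathsf d\big(P(t_0)\big)=(D_0P)(t_0)+\sum_iv_i(D_iP)(t_0)$$

is well defined. It extends to a derivation $\mathsf d$ of $\mathbf K$. The map

$$a\mapsto\hat a=\sum_{j\ge0}(\mathsf d^ja)\,t^j/j!$$

is a ring homomorphism $\mathbf K\to\mathbf R[[t]]$ that fixes $\mathbf k$ and turns $\mathsf d$ into $d/dt$. Let $\hat u,\hat y,\hat p$ be the images of $v$, $y_0=y(t_0)$ and $p_0=p(t_0)$.

The image of $\partial^\alpha X_j(y_0)$ is the formal composition $\partial^\alpha X_j(\hat y)$. Indeed, the two families of series have the same constant terms and obey the same chain rule, so they agree by induction on the order in $t$. Consequently, $(\hat u,\hat y,\hat p)$ is a formal solution of (2.1) and of $\Theta=0$. It also has the following property:

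(P) A polynomial with rational coefficients in $\hat u,\hat y,\hat p$ and the $\partial^\alpha X_j(\hat y)$ that vanishes at $t=0$ vanishes identically.

Let $\varrho$ be the rank of $X_1(y_0),\dots,X_k(y_0)$. Since $p_0\ne0$, we have $\varrho<m$. We now distinguish four cases.

**2.** *The case $X_1(y_0)=0$.* By (P), $X_1(\hat y)\equiv0$, so $DX_1(y_0)\hat y'(0)=0$. Either $\det DX_1(y_0)=0$ or $\hat y'(0)=0$. In the latter event, the matrix $(X_0,X_2,\dots,X_k)(y_0)$ has rank less than $\min(m,k)$. Each alternative adds a nontrivial algebraic condition to the $m$ conditions $X_1(y_0)=0$. So the codimension exceeds $m$.

From now on, $X_1(y_0)\ne0$.

**3.** *The case $\hat y'(0)=0$.* By (P), $\hat y\equiv y_0$. Put $A=D_yf(v,y_0)$. For fixed $v$, the quantities

$$X_1(y_0),\ \dots,\ X_k(y_0),\quad f(v,y_0),\quad A,\quad B(v,y_0)$$

define a submersion on the jets with $X_1(y_0)\ne0$. This is because $X_0$, $DX_0$ and $D^2X_0(X_1,X_1)$ enter the last three additively and in triangular fashion.

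Suppose first that $\varrho<k$. We count conditions on $(y_0,T_{y_0}f,v,p_0/|p_0|)$:

- The vectors $X_i(y_0)$, $i\ge1$, lie in $p_0^\perp$ and have rank $\varrho$. This gives $k+(m-1-\varrho)(k-\varrho)\ge k+m-1-\varrho$ conditions.
- The equality $f(v,y_0)=0$ gives $m$ conditions.
- Differentiating $\hat p^TX_i(y_0)=0$ yields $p_0^TAX_i(y_0)=0$, which gives $\varrho$ conditions on $A$.
- The equation $\Theta=0$ gives one condition on $y_0$, $v$ or $B$.

The total is at least $2m+k$. Eliminating $v$ and $p_0/|p_0|$ leaves codimension at least $m+1$.

Suppose next that $\varrho=k$. Then $f(\hat u,y_0)=0$ forces $\hat u\equiv v$, and so $\hat p=e^{-tA^T}p_0$. The span of the vectors $(A^T)^jp_0$ is orthogonal to $X_1(y_0),\dots,X_k(y_0)$ and, for type (c), to $B(v,y_0)$. It contains an $A^T$-invariant subspace of dimension $b\in\{1,2\}$.

Subspaces of dimension $b$ depend on $b(m-b)$ parameters, and invariance imposes $b(m-b)$ conditions on $A$. Orthogonality to the $X_i$ gives $bk$ conditions, $f(v,y_0)=0$ gives $m$, and $\Theta$ gives at least one. Eliminating $v$ and the subspace leaves codimension at least $m+bk+1-k\ge m+1$.

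**4.** *The case in which $\hat y'(0)$ is a nonzero multiple of $X_1(y_0)$.* By (P), $\hat y'\wedge X_1(\hat y)\equiv0$. So $\hat y$ is a formal reparametrization of the integral curve of $X_1$ through $y_0$.

Choose $I\subset\{1,\dots,k\}$ such that the $X_i(y_0)$, $i\in I$, form a basis of the span of $X_1(y_0),\dots,X_k(y_0)$. This span contains $X_0(y_0)$. By (P), $X_0\wedge\bigwedge_{i\in I}X_i$ vanishes at $y_0$ to infinite order along the integral curve.

Fix the jets of $X_1,\dots,X_k$. Since $|I|<m$, vanishing modulo $t^N$ imposes at least $N$ independent linear conditions on the jet of $X_0$. So the codimension is at least $N$.

**5.** *The case in which $\hat y'(0)$ and $X_1(y_0)$ are linearly independent.* Let $(u,y,p)$ now denote the truncations of $(\hat u,\hat y,\hat p)$ at degree $N$. They satisfy (2.1) and $\Theta=0$ modulo $t^N$. Below, $O(1)$ is independent of $N$.

Equations (2.1) imply $(\hat p^T\hat y')'=0$. For given $y$, this imposes $N-1$ independent linear conditions on $p$. So the triples $(u,y,p)$ lie in a semialgebraic set of dimension at most

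$$(2m+k-1)N+O(1).\tag{5.2}$$

For types (a) and (b), the equation $\Theta=0$ lowers this bound by $N$.

Fix such a triple, and complete $y'(0)$ to a basis by vectors $n_1,\dots,n_{m-1}$. Regard the $X_i$ as $\mathbf R^m$-valued functions of the local coordinates $(t,z)$ given by $y(t)+\sum z_an_a$. Their Taylor coefficients are linear coordinates on the jet space. At $z=0$ and modulo $t^N$, equations (2.1) give

$$p^TX_i=0\ \ (i\ge1),\qquad X_0=y'-\sum_iu_iX_i,\qquad p^T\partial_{z_a}X_0=-(p')^Tn_a-\sum_iu_i\,p^T\partial_{z_a}X_i.$$

These equations can be solved successively for $kN$, $mN$ and $(m-1)N$ distinct Taylor coefficients. They therefore impose $(2m+k-1)N$ conditions on the jet.

For type (c), note that some $z_a$-component $\chi(t)$ of $X_1$ along the curve has $\chi(0)\ne0$. The expression $p^TB$ equals $\chi^2p^T\partial_{z_a}^2X_0$ plus terms not involving $\partial_{z_a}^2X_0$. So $\Theta=0$ imposes $N$ further conditions.

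For each type, the number of conditions on the jet exceeds the dimension of the set of triples by at least $N-O(1)$. Eliminating the triple leaves codimension at least $N-O(1)$, which exceeds $m$ for large $N$. □

*Proof of Proposition 2.6.* Suppose that the proposition is false. Then there are systems $f^n\to f$, numbers $0<s_n\le n^{-2}$, $(s_n/n)$-pairs $(u^n,y^n)$ of $f^n$, and functions $e^n$ with $|e^n|\le s_n/n$, for which (2.2) and (2.3) cannot be satisfied with $K=n$. Along a subsequence, we shall satisfy them with a constant independent of $n$.

**1.** *The limit pair and its variations.* Write $u^n=\sum_i\theta_i^nv_i$, with measurable weights $\theta_i^n\ge0$ of sum one. Along a subsequence, $\theta^n\to\theta$ weakly* and $y^n\to y$ uniformly. With $u=\sum\theta_iv_i$, the pair $(u,y)$ is admissible for $f$.

For $\alpha\in L^\infty([0,1],\mathbf R^r)$, put

$$\Gamma^n_\alpha(t,\cdot)=\sum_i\theta_i^n(t)\alpha_i(t)f^n(v_i,\cdot),\qquad A^n=D_yf^n(u^n,y^n).$$

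Let $\eta^n_\alpha$ and $\zeta^n_\alpha$ be the solutions with zero initial data of

$$\begin{aligned}\eta'&=A^n\eta+\Gamma^n_\alpha(t,y^n),\\ \zeta'&=A^n\zeta+\tfrac12D^2_yf^n(u^n,y^n)(\eta,\eta)+D_y\Gamma^n_\alpha(t,y^n)\eta.\end{aligned}\tag{5.3}$$

Put $Q^n(\alpha)=\zeta^n_\alpha(1)$, and let $\Phi^n(t)$ be the transition matrix of $A^n$ from time $t$ to time $1$. The same symbols without $n$ refer to $f,\theta,u,y$.

The right-hand sides in (5.3) are linear in $\theta^n$. By the Arzelà–Ascoli theorem and uniqueness of solutions,

$$\Phi^n\to\Phi\ \text{ uniformly},\qquad Q^n(\alpha^n)\to Q(\alpha)\ \text{ whenever }\alpha^n\to\alpha\text{ in }L^\infty.\tag{5.4}$$

**2.** *An interior point.* For $b\in L^\infty([0,1],\mathbf R^k)$, define

$$Rb=\int_0^1\Phi\sum_{i=1}^kb_iX_i(y)\,dt,\qquad\beta(t)=\Phi(t)B(u(t),y(t)),\qquad\bar\beta=\int_0^1\beta\,dt.$$

Call $\tau\in(0,1)$ *good* if $y(\tau)\in\operatorname{int}Y$, $\tau$ is a Lebesgue point of $\beta$, and $\tau$ is a density point of a set

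$$D=\{t:\ \theta_i(t)\ge\kappa\ \ \forall i\in S\},\tag{5.5}$$

where $\kappa>0$ and the vertices $v_i$, $i\in S$, affinely span $\mathbf R^k$. Let $\mathcal C$ be the convex cone generated by the range of $R$ and by the vectors $\beta(\tau)$ with $\tau$ good.

We claim that $\bar\beta\in\operatorname{int}\mathcal C$. Otherwise there is $\lambda\ne0$ that is nonnegative on $\mathcal C$ and satisfies $\lambda^T\bar\beta\le0$. It annihilates the range of $R$, so $(u,y,\Phi^T\lambda)$ is a singular extremal. When $u(t)\notin H$, the vertices with $\theta_i(t)>0$ affinely span $\mathbf R^k$. By nondegeneracy, almost every time is therefore good, and $\lambda^T\beta\ne0$ almost everywhere. Hence $\lambda^T\beta>0$ almost everywhere, which contradicts $\lambda^T\bar\beta\le0$.

Take a simplex in $\mathcal C$ with $\bar\beta$ in its interior. Its barycentric coordinates provide distinct good times $\tau_1,\dots,\tau_J$ (possibly none), a number $\rho>0$, and affine maps $x\mapsto c_j(x)\ge0$ and $x\mapsto b(x)$ on the ball $|x|\le\rho$ of $\mathbf R^m$, such that

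$$\sum_jc_j(x)\beta(\tau_j)+Rb(x)=\bar\beta+x.\tag{5.6}$$

**3.** *Oscillations that produce $\beta(\tau)$.* Let $\tau$ be good, with $S$ and $D$ as in (5.5). Choose numbers $\nu_i$, $i\in S$, with $\sum\nu_i=0$ and $\sum\nu_iv_i=(1,0,\dots,0)$. Fix an $(m+3)$-dimensional space $\Psi$ of smooth functions on $[0,1]$ vanishing at both ends, equipped with the $L^2$ norm.

For $\psi\in\Psi$ and $I=[\tau,\tau+\delta]$, put

$$a(t)=\sqrt{\frac2\delta}\ \psi\Big(\frac{|D\cap[\tau,t]|}{|D\cap I|}\Big)\quad\text{on }I,\qquad a=0\quad\text{elsewhere}.$$

This function is Lipschitz, and $a'=0$ almost everywhere outside $D\cap I$. Define $\alpha=\alpha[\psi]$ by $\alpha_i=\nu_ia'/\theta_i$ on $D\cap I$ for $i\in S$, and by $\alpha_i=0$ otherwise. Then $\alpha[\psi]$ is linear in $\psi$, and $\Gamma_\alpha=a'X_1$.

Thus $Q(\alpha)$ is the coefficient of $\epsilon^2$ in $z(1)$, where

$$z'=f(u,z)+\epsilon a'X_1(z),\qquad z(0)=y(0).$$

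The substitution $z=\exp(\epsilon aX_1)(\hat z)$ preserves both end points and gives

$$\hat z'=\Big(f+\epsilon a[X_1,f]+\tfrac12\epsilon^2a^2B\Big)(u,\hat z)+O(\epsilon^3).$$

The first variation of $\hat z$ is $O(\|a\|_{L^1})$, and therefore

$$Q(\alpha)=\frac12\int a^2\beta\,dt+O(\|a\|^2_{L^1}).$$

For unit $\psi$, we have $\|a\|_{L^1}^2=O(\delta)$. Since $\tau$ is a density point of $D$ and a Lebesgue point of $\beta$, it follows that $Q(\alpha[\psi])\to\beta(\tau)$ as $\delta\to0$, uniformly over unit $\psi$.

Carry out this construction at each $\tau_j$, obtaining intervals $I_j$ and maps $\alpha^j[\cdot]$. Fix $\delta$ so small that the $I_j$ are disjoint subintervals of $(0,1)$, that $y(I_j)\subset\operatorname{int}Y$, and that

$$\sum_jc_j(x)\,\big|Q(\alpha^j[\psi_j])-\beta(\tau_j)\big|\le\rho/2\tag{5.7}$$

for all $|x|\le\rho$ and all unit $\psi_j\in\Psi$.

**4.** *Removal of the first-order terms.* Consider the following $m+2$ linear conditions on $\alpha$:

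$$\eta^n_\alpha(1)=0,\qquad\int_0^1\sum_i\theta_i^n\alpha_i\,dt=0,\tag{5.8}$$

$$\int_0^1\Big[\sum_i\theta_i^n\alpha_i\big(q+D_uq\,(v_i-u^n)\big)+D_yq\,\eta^n_\alpha\Big]dt=0.\tag{5.9}$$

Here $q$ and its derivatives are evaluated at $(u^n,y^n)$. Since $\dim\Psi=m+3$, there is a unit $\psi_j^n$ for which $\alpha^j[\psi_j^n]$ satisfies these conditions. Passing to a subsequence, let $\psi^n_j\to\psi_j$. Put

$$\alpha=\sum_j\sqrt{c_j(x)}\ \alpha^j[\psi_j^n].$$

This $\alpha$ also satisfies (5.8) and (5.9). By (5.8), the first variation belonging to $\alpha^j[\psi_j^n]$ vanishes outside $I_j$. So there are no cross terms in (5.3), and

$$Q^n(\alpha)=\sum_jc_j(x)\,Q^n(\alpha^j[\psi_j^n]).\tag{5.10}$$

**5.** *Construction of the pair.* Write $s=s_n$, and define

$$\sigma=\sum_i\theta_i^n(1+\sqrt s\,\alpha_i),\qquad w=\frac1\sigma\sum_i\theta_i^n(1+\sqrt s\,\alpha_i)v_i+s\,b(x).$$

For large $n$, all factors $1+\sqrt s\,\alpha_i$ exceed $1/2$. So the first term of $w$ belongs to $U$, even if $u^n$ is bang-bang. Let $z$ solve

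$$z'=\sigma\big[f^n(w,z)-sB(w,z)+e^n(w,z)\big],\qquad z(0)=y^n(0).\tag{5.11}$$

All estimates below are uniform in $t$ and in $|x|\le\rho$ as $n\to\infty$. For bounded $z$, the right-hand side of (5.11) equals

$$f^n(u^n,z)+\sqrt s\,\Gamma^n_\alpha(t,z)+s\Big[\sum_ib_i(x)X_i(z)-B(u^n,z)\Big]+o(s).$$

Also $(y^n)'=f^n(u^n,y^n)+o(s)$. We apply Taylor's formula and Gronwall's inequality, treating $e^n$ as part of the $o(s)$ term. It follows that $z$ exists on $[0,1]$ and that

$$z=y^n+\sqrt s\,\eta^n_\alpha+O(s),\tag{5.12}$$

$$\frac{z(1)-y^n(1)}s=Q^n(\alpha)+\int_0^1\Phi^n\Big[\sum_ib_i(x)X_i(y^n)-B(u^n,y^n)\Big]dt+o(1).\tag{5.13}$$

Denote the left-hand side of (5.13) by $\Delta_n(x)$. It is continuous in $x$. By (5.4), (5.10) and the weak* convergence of $u^n$, it converges uniformly to

$$\sum_jc_j(x)Q(\alpha^j[\psi_j])+Rb(x)-\bar\beta.$$

By (5.6) and (5.7), this limit is within $\rho/2$ of $x$. For large $n$, the map $x\mapsto x-\Delta_n(x)$ therefore sends the ball $|x|\le\rho$ into itself. Brouwer's theorem gives an $x$ with $z(1)=y^n(1)$. Fix this $x$.

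It remains to check (2.3). Since $0\in\operatorname{int}U$, we have $w\in(1+O(s))U$. Outside the intervals $I_j$, the variation $\eta^n_\alpha$ vanishes, so (5.12) gives $z\in Y_{O(s)}$. On these intervals, $z\in Y$ for large $n$, because $z\to y$ uniformly. Next,

$$w=u^n+\sqrt s\sum_i\theta_i^n\alpha_i(v_i-u^n)+O(s).$$

Since $q\in C^2$, this expansion together with (5.9) and (5.12) gives

$$\int_0^1\sigma\,q(w,z)\,dt=\int_0^1q(u^n,y^n)\,dt+O(s).$$

Finally, $\int_0^1\sigma\,dt=1$ by (5.8). So $t\mapsto\int_0^t\sigma$ is a bi-Lipschitz change of time on $[0,1]$. In the new time, $(w,z)$ satisfies (2.2), and it satisfies (2.3) with a constant independent of $n$. For large $n$, this contradicts the choice of the sequence. □
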